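# Learning-based Prescribed-Time Safety with Bounded Inputs: Guaranteed Feasibility and Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process (GP) filters for prescribed-time safety rely on a feasibility hypothesis that fails under bounded inputs. For systems in controllable canonical form with unknown drift and input gain, a compact convex input set, and data covering the reachable states, we give a filter that is feasible by construction. It succeeds with high probability whenever the true system can perform the task with margin $\rho$. For $s$-smooth dynamics in dimension $D$, it needs $O(\rho^{-2-D/s}\log(1/\rho))$ grid samples. For recovery at a deadline, $O(\rho^{-2-(D-1)/s}\log(1/\rho))$ samples suffice if $s\ge3$, the input set is strongly convex, the input gain is nonsingular, and saturated inputs admit no equilibrium. This is fewer than any uniform error bound of order $\rho$ requires. Lower bounds for all causal controllers, with sample locations fixed before the task, show that the second exponent is optimal, and that the first is optimal for box constraints on two or more inputs.

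## I. INTRODUCTION

A robot that must clear a shared workspace by a deadline has only limited torque with which to do so. A tight deadline saturates the actuators, and model errors can then no longer be overpowered by feedback. Safety depends on what was learned beforehand. This raises two questions: which tasks can a learning-based filter certify, and how much data does it need?

Control barrier functions (CBFs) [2] enforce safety through a quadratic program (QP). Prescribed-time safety (PTSf) was obtained in [3] with gains that diverge at the deadline. More recent designs use constricting tubes [4], finite-time CBFs [5], or barrier tracking [6]. In particular, [4] gives a feasibility test under input constraints, for a known model and a chosen tube. Model-free barriers [7] dispense with the model by exploiting a high-gain property.

For unknown dynamics, Huang et al. [1, Theorem 1] combine diverging gains with the uniform GP error bound of [8]. They obtain PTSf with high probability, provided that the input gain is known and their QP is feasible at every state and time. For bounded inputs, the latter condition fails as soon as the domain contains an unsafe rest state (Remark 1). In problems without deadlines, online data are used to maintain or enlarge feasibility [9]–[11]. Learned uncertainty bounds also enter reachability-based filters [12], [13] and predictive filters [14]. Sample complexity has been studied for safe exploration of dynamics [15] and for estimating reachable sets from endpoint samples [16]. However, any argument that needs a uniform model error of order $\rho$ is limited by the optimal uniform regression rate $(\log N/N)^{s/(2s+D)}$ [17].

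In this paper, we replace the feasibility hypothesis of [1] by the condition that the true system can perform the task with margin $\rho>0$. The same condition with $\rho=0$ is necessary for every controller. We also allow an unknown input gain and arbitrary closed safe sets. Under Assumptions 1 and 2, at fixed confidence, we prove the following orders for the number of samples.

| Setting | Sufficient (Theorem 1) | Necessary in the worst case (Theorem 2) |
|---|---|---|
| Staying safe or recovering, compact convex input set | $\rho^{-2-D/s}\log\frac1\rho$ | $\rho^{-2-D/s}$, for a box with at least two inputs |
| Recovering, strongly convex input set (Assumption 3) | $\rho^{-2-(D-1)/s}\log\frac1\rho$ | the same order, without the logarithm for one input |

The switching architecture of the filter is taken from [12], [14], and the first upper bound follows from standard estimates. The main contributions are the second upper bound and the two lower bounds. Koltchinskii, Sakhanenko and Cai [18] showed that noise averages out along an integral curve of an uncontrolled vector field, which saves one dimension. A safety filter selects its curve from an infinite-dimensional family after seeing the data. We show that the saving survives this selection for strongly convex input sets, without any uniqueness or second-order condition on optimal controls, and that it can be lost for boxes.

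Section II states the problem. Section III presents the filter and its guarantees. Section IV proves the lower bounds, and Section V concludes.

## II. PROBLEM SETTING AND PRELIMINARIES

### A. System Description

On the horizon $[0,T]$, consider
$$
\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=F(x,u):=f(x)+g(x)u+d(x)+G(x)u, \tag{1}
$$
where $x_i\in\mathbb R^m$, $x\in\mathbb R^D$ and $D=mn$. Inputs are measurable and take values in a compact convex set $\mathbb U\subset\mathbb R^m$ with nonempty interior. The functions $f,g$ are known, and $\Theta=[d,G]$ is unknown. The model of [1] is the case $G=0$.

We abbreviate (1) as $\dot x=\Phi(x,u)$. The initial state $x^0$ lies in a compact set $\mathbb X_0$. A pair $(t,x)$ is *reachable* if some input leads from $\mathbb X_0$ to $x$ at time $t$.

**Assumption 1.** The entries of $f,g,\Theta$ have Hölder norm of order $s\ge1$ at most $B$ on $\mathbb R^D$. All reachable states have distance at least $3r>0$ from the complement of the cube $\mathbb X=[-S/2,S/2]^D$.

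The norm bounds the derivatives up to order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest ones. Thus $s=1$ means bounded and Lipschitz. The second condition says that the data domain covers the region the system can visit. Let $\mathbb X'$ be the cube of points at distance at least $r$ from the complement of $\mathbb X$. From $B$ and $\mathbb U$ one computes $L>0$ such that
$$|\Phi(x,u)-\Phi(x',u')|\le L(|x-x'|+|u-u'|).$$

**Assumption 2.** The data are $y^{(k)}=\Theta(x^{(k)})+\epsilon^{(k)}$, $k=1,\dots,N$. The $\epsilon^{(k)}$ are independent centered Gaussian matrices whose entries have variance at most $\sigma^2$, where $\sigma>0$.

Such a sample is obtained by measuring $\dot x_n$ at $x^{(k)}$ for $m+1$ fixed, affinely independent inputs. If $G=0$ is known, one measurement suffices, as in [1].

### B. Prescribed-Time Safety (PTSf)

The safe set $\mathcal C$ is any nonempty, closed, proper subset of $\mathbb R^D$. It may therefore encode any number of constraints. We use the signed distance
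$$h(x)=\operatorname{dist}(x,\mathbb R^D\setminus\mathcal C)-\operatorname{dist}(x,\mathcal C),$$
which is 1-Lipschitz and nonnegative exactly on $\mathcal C$.

**Definition 1.** Given $T_1\in[0,T]$, a trajectory is *PTSf* if $x(t)\in\mathcal C$ for all $t\in[T_1,T]$.

The choices $T_1=0$ and $T_1=T$ give the notions of [1] for initially safe and initially unsafe systems. Intermediate values require the state to return and then stay.

**Definition 2.** Let $x^u$ be the solution of (1) from $(t,x)$ under the input $u$. The *margin* at $(t,x)$ is
$$
V(t,x)=\max_{u(\cdot)}\ \min_{\max(t,T_1)\le\tau\le T}h(x^u(\tau)). \tag{2}
$$

The maximum exists because the inputs form a weak-* compact set and, (1) being affine in $u$, trajectories depend continuously on them. PTSf is achievable if and only if $V(0,x^0)\ge0$. We aim to achieve it from data whenever $V(0,x^0)\ge\rho$.

The next assumption is used only for the smaller sample size.

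**Assumption 3.** We have $T_1=T$ and $s\ge3$, and the following hold.

1. The set $\mathbb U$ is strongly convex: $\nu(v)=\arg\max_{u\in\mathbb U}v^\top u$ is unique for $v\ne0$ and Lipschitz on the unit sphere.
2. The gain $\Gamma=g+G$ satisfies $\|\Gamma^{-1}\|\le B$ on $\mathbb X$.
3. $|\Phi(x,u)|\ge1/B$ for $x\in\mathbb X$ and $u\in\partial\mathbb U$.

Item 1 covers all ellipsoids, and hence every single-input system. Item 2 corresponds to [1, Assumption 1]. Given item 2, item 3 holds for some $B$ if every rest state in $\mathbb X$ can be held by an unsaturated input.

In Section III, $c$ and $C$ denote positive constants that depend only on $m,n,s,B,S,r,T,\sigma,\mathbb U$ and may change between occurrences.

## III. LEARNING-BASED CONTROL WITH PRESCRIBED-TIME SAFETY

Let $\mu$ be a bounded Lipschitz estimate of $\Theta$. A hat marks quantities of the *model*, that is, of (1) with $\mu$ in place of $\Theta$. The model error is
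$$E(x,u)=F(x,u)-\hat F(x,u)=(\Theta-\mu)(x)\begin{bmatrix}1\\u\end{bmatrix}.$$

### A. Gaussian Process Regression

The filter can be used with any GP. For the sample size bounds, we use a band-limited kernel and the $N=(S/\Delta)^D$ grid points $\Delta\mathbb Z^D\cap[-S/2,S/2)^D$, where $S/\Delta$ is an integer.

Fix a smooth even function $\psi:\mathbb R^D\to[0,1]$ that equals one for $|\omega|\le1/2$ and is supported in the open unit ball. Let $K$ be its inverse Fourier transform, and put $K_\ell=\ell^{-D}K(\cdot/\ell)$. For a length scale $\ell$ with $2\Delta\le\ell\le\min(S,1/2)$, define
$$
\kappa(x,x')=\frac{\sigma^2}{N}\sum_{\omega\in\mathbb Z^D/S}\frac{b_\omega}{1-b_\omega}\cos\big(2\pi\omega^\top(x-x')\big),\qquad b_\omega=(1-\ell^s)\psi(\ell\omega).
$$
Each entry of $\Theta$ is regressed with the prior $\mathcal{GP}(0,\kappa)$ and noise parameter $\sigma^2$. We do not assume that $\Theta$ is drawn from this prior.

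The Fourier modes with $b_\omega\ne0$ are orthogonal on the grid. They are therefore eigenvectors of the Gram matrix, with eigenvalues $\sigma^2b_\omega/(1-b_\omega)$, and the posterior mean multiplies the empirical Fourier coefficients by $b_\omega$. By Poisson summation,
$$
\mu(x)=\sum_{k=1}^NW_k(x)y^{(k)},\qquad W_k(x)=(1-\ell^s)\Delta^D\sum_{j\in\mathbb Z^D}K_\ell(x-x^{(k)}-Sj). \tag{3}
$$
Since $K$ is a Schwartz function,
$$
\sum_k|W_k(x)|\le C,\qquad |W_k(x)|\le\frac{C}{N\ell^D}\Big(1+\frac{\operatorname{dist}(x,x^{(k)}+S\mathbb Z^D)}{\ell}\Big)^{-2}. \tag{4}
$$

**Lemma 1.** Let Assumptions 1 and 2 hold, let $\mu$ be given by (3), let $\delta\in(0,1/2)$, and put $\Lambda=\log(1/(\ell\delta))$. With probability at least $1-\delta/2$,
$$
|E|\le C\Big(\ell^s+\sqrt{\Lambda/(N\ell^D)}\Big)\quad\text{on }\mathbb X'\times\mathbb U,
$$
and, if $s>1$, the same bound holds for $\ell\|\partial_xE\|$.

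*Proof.* The function $\psi(\ell\,\cdot)$ equals one near zero and vanishes near all other points of $\mathbb Z^D/\Delta$. By Poisson summation, the operator $v\mapsto\Delta^D\sum_{z\in\Delta\mathbb Z^D}K_\ell(\cdot-z)v(z)$ therefore reproduces polynomials.

The mean $\mathbb E\mu$ is $1-\ell^s$ times this operator applied to the periodic extension of $\Theta$. For $x\in\mathbb X'$, that extension differs at every $z\in\mathbb R^D$ by at most $C|z-x|^s$ from the Taylor polynomial of $\Theta$ at $x$. Hence the bias is at most $C\ell^s$, and for $s>1$ its gradient is at most $C\ell^{s-1}$.

By (4), each entry of $\mu(x)-\mathbb E\mu(x)$ is Gaussian with variance at most $C/(N\ell^D)$. As a function of $x$, it is a trigonometric polynomial with frequencies at most $1/\ell$. Bernstein's inequality bounds its gradient by $C/\ell$ times its supremum. The supremum is thus at most twice the maximum over a fixed set of $C\ell^{-D}$ points. A Gaussian union bound finishes the proof. ∎

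### B. PTSf Design with Learning Uncertainty

The time-varying barrier is the margin $\hat V$ of the model. It is continuous, since the functional in (2) is locally Lipschitz in $(t,x)$, uniformly in $u$.

Fix $u^\circ\in\partial\mathbb U$. A *plan* from $(t,x)$ is a maximizer in (2) that, among all maximizers, equals $u^\circ$ on the longest initial interval. Plans exist by weak-* compactness, both for the true system and for the model.

Let the nominal controller $u_{\rm nom}(t,x)$ be measurable in $t$ and locally Lipschitz in $x$, uniformly in $t$. Given $\varepsilon>0$, the filter has two modes and starts in the first.

- **Free mode.** Apply the projection of $u_{\rm nom}$ onto $\mathbb U$. As soon as $\hat V(t,x(t))\le2\varepsilon$, compute a model plan $\hat u$ from $(t,x(t))$ and switch modes.
- **Override mode.** Until $\hat V(t,x(t))\ge3\varepsilon$, apply
$$
u_{\rm safe}=\arg\min_{u\in\mathbb U}|u-u_{\rm nom}|^2\quad\text{s.t.}\quad|u-\hat u(t)|_\infty\le\frac{\varepsilon}{\sqrt m\,LTe^{LT}}. \tag{5}
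$$
Then return to the free mode.

To analyze the filter, we compare true and model trajectories that have the same input and the same reachable starting pair $(t,x)$. Gronwall's inequality gives, for every $t'\in[t,T]$,
$$
\sup_{[t,t']}|x^u-\hat x^u|\le e^{LT}\sup_{\tau\in[t,t']}\Big|\int_t^\tau E(\hat x^u,u)\Big|. \tag{6}
$$
Suppose that $|E|\le\eta$ on $\mathbb X'\times\mathbb U$ and $Te^{LT}\eta\le r$. Up to the first exit of $\hat x^u$ from $\mathbb X'$, (6) gives
$$
|x^u-\hat x^u|\le Te^{LT}\eta,\qquad\operatorname{dist}(\hat x^u,\mathbb R^D\setminus\mathbb X)\ge2r. \tag{7}
$$
Hence no exit occurs, and (7) holds on all of $[t,T]$.

The next lemma gives a much smaller bound on the integral in (6) along plans.

**Lemma 2.** Let Assumptions 1–3 hold, let $\mu$ be given by (3), and suppose that $\ell\le c$ and $N\ge\ell^{-2s-D+1}\Lambda$. With probability at least $1-\delta$, both of the following hold. First,
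$$
|E|\le C\ell^{s-1/2},\qquad\|\partial_xE\|\le C\ell^{s-3/2}\qquad\text{on }\mathbb X'\times\mathbb U. \tag{8}
$$
Second, for every safe set, every reachable starting pair at a time $t$, and every plan $u$ of the true system or of the model, the trajectory $x$ of that system satisfies
$$
\sup_{\tau\in[t,T]}\Big|\int_t^\tau E(x,u)\Big|\le C\ell^s. \tag{9}
$$

*Proof.* Lemma 1 gives (8) with probability at least $1-\delta/2$, and we work on this event. Let $F_*$ and $\Gamma_*$ belong to the system for which $u$ is a plan. For small $\ell$, (7) shows that $x$ keeps distance $2r$ from the complement of $\mathbb X$. Since $\mathbb U$ has interior, (8) also gives $\|\Gamma-\hat\Gamma\|\le C\ell^{s-1/2}$ on $\mathbb X'$. Thus $\|\Gamma_*^{-1}\|\le2B$ and $\|\partial_xF_*\|\le C$ along $x$.

We will cut the plan into pieces, each of which is close to one of polynomially many deterministic arcs.

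*Step 1: structure of a plan.* Let $[t,t']$ be the initial interval on which $u=u^\circ$, and suppose that $t'<T$. Let $\xi$ be the trajectory obtained by keeping $u^\circ$ throughout. It is twice continuously differentiable.

In reversed time, $u$ steers $x-\xi$ from $x(T)-\xi(T)$ to zero in minimum time. Otherwise, an input with a longer initial interval would reach the same terminal state, and it would be a maximizer because $T_1=T$.

The maximum principle for non-autonomous time-optimal problems [19, Ch. I] provides a nonzero solution of the adjoint equation along which $u$ maximizes the Hamiltonian. Here this means that a nowhere vanishing $p=(p_1,\dots,p_n)$ satisfies, almost everywhere on $[t',T]$ and with $p_0=0$,
$$
\dot p_i=-p_{i-1}-(\partial_{x_i}F_*)^\top p_n,\qquad u=\nu(\Gamma_*^\top p_n)\ \text{ where }p_n\ne0. \tag{10}
$$

*Step 2: subdivision.* The input may turn arbitrarily fast where $p_n$ is small, so we subdivide near such times. On an interval $I=[a,a+\lambda]\subset[t',T]$ with $\lambda\le1$, set
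$$w_k=\lambda^kp_{n-k}/Z,\qquad k=0,\dots,n,$$
where $Z>0$ is chosen so that $\max_k|w_k(a)|=1$. Then $w_n=0$ and
$$
\dot w_k=-w_{k+1}/\lambda-\lambda^k(\partial_{x_{n-k}}F_*)^\top w_0,\qquad k<n. \tag{11}
$$
Consequently $|w|\le C$ on $I$, and for $\theta\in[0,1]$,
$$
|w_0(a+\lambda\theta)-q(\theta)|\le C\lambda,\qquad q(\theta)=\sum_{k<n}w_k(a)\frac{(-\theta)^k}{k!}.
$$
Some scalar component $q_j$ satisfies $\max_k|q_j^{(k)}(0)|\ge m^{-1/2}$.

Put $M=36n^2$. If $\theta$ has distance at least $1/M$ from all complex roots of $q_j$, factorization gives $|q_j^{(k)}(\theta)|\le(nM)^k|q_j(\theta)|$. Expanding $q_j^{(k)}(0)$ about $\theta$ then yields
$$|q_j(\theta)|\ge2\gamma,\qquad 2\gamma:=m^{-1/2}e^{-1}(nM)^{1-n}.$$
Fix a constant $\lambda_0\le1$ for which the error $C\lambda_0$ above is at most $\gamma$, and let $\lambda\le\lambda_0$. Divide $I$ into $M$ equal closed parts, and call a part *good* if $|w_0|\ge\gamma$ on it. Each root spoils at most three parts, so at most $3n$ parts are not good.

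Start from a partition of $[t',T]$ into at most $\lceil T/\lambda_0\rceil$ intervals of length at most $\lambda_0$. Divide each as above, and repeat the construction, with a new scaling, on every part that is not good. Since $3n/M<1$, the good intervals $J$ cover $[t',T]$ up to a null set. Since $3n/\sqrt M=1/2$,
$$
\sum_J\sqrt{|J|}\le\lceil T/\lambda_0\rceil\sum_{i\ge0}(3n)^iM\cdot M^{-(i+1)/2}\le C. \tag{12}
$$

*Step 3: deterministic reference arcs.* Extend $\nu$ from $\{|v|\ge\gamma/(2B)\}$ to a Lipschitz map $\tilde\nu:\mathbb R^m\to\mathbb U$, by taking any Lipschitz extension and projecting onto $\mathbb U$. On a good interval, $u=\tilde\nu(\Gamma_*^\top w_0)$.

The *reference system* with parameter $\bar\lambda$ consists of
$$\dot{\bar x}=\Phi(\bar x,\bar u),\qquad\bar u=\tilde\nu(\Gamma(\bar x)^\top\bar w_0),$$
together with (11) for $\bar w$, written with $\bar\lambda$ and the true $F$. It does not depend on the data. For bounded $\bar w$, its right-hand side is $C/\bar\lambda$-Lipschitz in $(\bar x,\bar w)$. Moreover, $\bar w$ stays bounded for times up to $\bar\lambda$.

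A *reference arc* is a solution whose initial state, parameter and duration have coordinates in $\ell^{s+1}\mathbb Z$, with $\bar x(0)\in\mathbb X$, $|\bar w(0)|\le C$, and duration at most $\bar\lambda\le2$. We also include the corresponding solutions with $\bar u\equiv u^\circ$. There are at most $\ell^{-C}$ reference arcs. Call an arc *monotone* if it lies in $\mathbb X'$ and $v^\top\dot{\bar x}\ge1/(2B)$ for some fixed unit vector $v$.

Let $J$ be a good part of an interval of length $\lambda$. Let $A\subset J$ be an interval with $\ell\le|A|\le c_1\lambda$, where $c_1\le1$ is chosen below. By (8), $(x,w)$ solves the reference system with parameter $\lambda$ on $A$, up to a residual of size $C\ell^{s-3/2}$.

Round the initial state to the lattice, round $\lambda$ up, and round $|A|$ down. Changing $\lambda$ adds a residual of size $C\ell^{s+1}/\lambda^2$, whose integral is at most $C\ell^s$ because $\lambda\ge\ell$. Gronwall's inequality over a time at most $\lambda$ gives a reference arc that, after a time shift, satisfies
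$$
|x-\bar x|+|u-\bar u|\le C\ell^{s-3/2}. \tag{13}
$$

For small $\ell$, this arc lies in $\mathbb X'$. Since $u\in\partial\mathbb U$, Assumption 3 and (13) show that its initial speed is at least $3/(4B)$. Its velocity is $C/\lambda$-Lipschitz in time. The arc is therefore monotone if $c_1$ is a sufficiently small constant. The same argument applies to intervals $A\subset[t,t']$, with $\lambda=1$ and $\bar u\equiv u^\circ$.

*Step 4: averaging.* Along a monotone arc of duration $\tau$, (4) gives
$$
\max_k\int|W_k(\bar x)|\le\frac{C}{N\ell^{D-1}},\qquad\sum_k\int|W_k(\bar x)|\le C\tau.
$$
For the first bound, the nearest periodic copy of $x^{(k)}$ is one of $3^D$ points $z$. For each of them, $\int(1+|v^\top(\bar x-z)|/\ell)^{-2}\le C\ell$ by monotonicity.

Each entry of $\int E(\bar x,\bar u)$ is thus Gaussian, with mean at most $C\tau\ell^s$ in absolute value and variance at most
$$
C\sum_k\Big(\int|W_k(\bar x)|\Big)^2\le\frac{C\tau}{N\ell^{D-1}}\le\frac{C\tau\ell^{2s}}{\Lambda}.
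$$
By a union bound, with probability at least $1-\delta/2$, all monotone reference arcs satisfy $|\int E(\bar x,\bar u)|\le C\ell^s\sqrt\tau$.

On this event, (8) and (13) give
$$
\Big|\int_AE(x,u)\Big|\le C\ell^s\sqrt{|A|}+C|A|\ell^{2s-3}+C\ell^{s+1}\le C\ell^s\sqrt{|A|}.
$$
The third term accounts for the rounded duration, and the last inequality uses $s\ge3$ and $|A|\ge\ell$. If $|A|<\ell$, the same final bound follows directly from (8).

The intersection of $[t,\tau]$ with a good interval splits into at most $\lceil1/c_1\rceil$ such intervals $A$. Its intersection with $[t,t']$ splits into at most $\lceil T/c_1\rceil$ of them. Summing and using (12) proves (9). ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\delta\in(0,1/2)$. There are constants $C_1,\ell_0>0$, depending only on $m,n,s,B,S,r,T,\sigma,\mathbb U$, with the following property. Suppose that one of these cases holds.

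- **(a)** The estimate $\mu$ is bounded and Lipschitz, $|E|\le\eta$ on $\mathbb X\times\mathbb U$ with probability at least $1-\delta$, and $\varepsilon=Te^{LT}\eta\in(0,r]$.
- **(b)** The estimate is (3), $\ell\le\ell_0$, $\varepsilon=C_1\ell^s$, and $N\ge\ell^{-2s-D}\log(1/(\ell\delta))$.
- **(c)** Assumption 3 holds, the estimate is (3), $\ell\le\ell_0$, $\varepsilon=C_1\ell^s$, and $N\ge\ell^{-2s-(D-1)}\log(1/(\ell\delta))$.

Then, with probability at least $1-\delta$, the following statements hold simultaneously for all $x^0\in\mathbb X_0$, all safe sets and all nominal controllers.

1. If the test $\hat V(0,x^0)\ge2\varepsilon$ is passed, the closed loop has a solution on $[0,T]$ with finitely many switches, (5) is always feasible, the input stays in $\mathbb U$, and the trajectory is PTSf.
2. The test is passed whenever $V(0,x^0)\ge3\varepsilon$.
3. After a passed test, the filter is in the free mode whenever $V(t,x(t))\ge4\varepsilon$.

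*Proof.* We first show that, with probability at least $1-\delta$, every reachable $(t,x)$ and every model plan $\hat u$ from it satisfy
$$
\sup_{[t,T]}|x^{\hat u}-\hat x^{\hat u}|\le\varepsilon,\qquad V(t,x)\le\hat V(t,x)+\varepsilon. \tag{14}
$$

In case (a), (7) bounds the distance between true and model trajectories by $\varepsilon$ for every input. This gives (14) because $h$ is 1-Lipschitz. In cases (b) and (c), the condition on $N$ implies $2\Delta\le\ell$ for small $\ell_0$. In case (b), Lemma 1 gives $|E|\le C\ell^s$ on $\mathbb X'\times\mathbb U$, and (7) applies again.

In case (c), the first inequality follows from (6) and (9). For the second, take a plan $u$ of the true system. By (7) and (8), both $x^u$ and $\hat x^u$ lie in the convex set $\mathbb X'$, where the model is $(L+1)$-Lipschitz in $x$ for small $\ell_0$. Exchanging the two systems in (6) and using (9) gives $|x^u-\hat x^u|\le C\ell^s$. Thus (14) holds if $C_1$ is large enough.

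We now deduce the three statements. Statement 2 is immediate from (14).

Problem (5) is feasible because $\hat u(t)$ satisfies its constraints. In both modes, the input is the projection of $u_{\rm nom}$ onto a closed convex subset of $\mathbb U$ that depends measurably on time and, between switches, not on the state. Projections are nonexpansive, so each mode has a unique Carathéodory solution. Between consecutive switches, $\hat V$ changes by $\varepsilon$. Since $\hat V$ is uniformly continuous on $[0,T]\times\mathbb X$ and the speed is bounded, there are finitely many switches.

Let $t\in[T_1,T]$. In the free mode, $h(x(t))\ge\hat V(t,x(t))\ge2\varepsilon$. In the override mode, the current plan was computed at a point where $\hat V=2\varepsilon$, so $h(\hat x^{\hat u}(t))\ge2\varepsilon$. The constraint in (5) and Gronwall's inequality give $|x(t)-x^{\hat u}(t)|\le\varepsilon$. Together with (14), this yields $h(x(t))\ge0$ and proves statement 1.

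Finally, $\hat V<3\varepsilon$ during an override, so $V<4\varepsilon$ by (14). This is statement 3. ∎

With $\rho=3\varepsilon$, all tasks of margin at least $\rho$ are certified and solved from
$$
N=O\Big(\rho^{-2-D/s}\log\frac1{\rho\delta}\Big)\ \text{ in case (b)},\qquad N=O\Big(\rho^{-2-(D-1)/s}\log\frac1{\rho\delta}\Big)\ \text{ in case (c)}.
$$
By statement 3, the filter overrides the nominal input only when the true margin is below $4\rho/3$. Case (a) covers general kernels and sample locations. In the Bayesian setting of [1], $\eta$ is supplied by [1, Lemma 1] with failure probability $\delta/m$ per component.

**Remark 1.** The feasibility hypothesis of [1, Theorem 1] fails for bounded $\mathbb U$ if the domain contains an unsafe rest state $(q,0,\dots,0)$. In the notation of [1], the constraint at that state reads
$$P_{n+1}(t)h(q)+O(1)\ge0,\qquad P_1=1,\quad P_{i+1}=\dot P_i+c_i\varphi P_i,$$
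uniformly in $u\in\mathbb U$. The gain $\varphi$ has a double pole at the deadline. By induction, $P_{n+1}$ has a pole of order $2n$ with positive leading coefficient. Since $h(q)<0$, the left-hand side tends to $-\infty$.

**Remark 2.** Evaluating $\hat V$ requires solving an optimal control problem for the model globally, which costs more than evaluating the closed-form barriers of [1], [4]. Theorem 1 concerns feasibility and data, and makes no claim about computation time. It also requires a bounded input set and offline data covering the reachable states, whereas [1] permits $\mathbb U=\mathbb R^m$.

## IV. WORST-CASE EVALUATION

We evaluate the sample sizes analytically on the plant
$$
\dot x_i=x_{i+1}\ \ (i<n),\qquad\dot x_n=f+u+d(x), \tag{15}
$$
with constant $f$, $T=1$ and $\mathbb X_0=[-1,1]^D$. The unknown $d$ has Hölder norm of order $s\ge1$ at most one, and $|d|\le1/2$. Assumption 1 holds for a large enough cube. The data are values of $d$ with independent $\mathcal N(0,\sigma^2I)$ noise. The $N$ locations are arbitrary, but are fixed before the task $(x^0,\mathcal C)$ is announced.

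A controller may use the data, a random seed, the task, and the exact state history. Formally, for given data, seed and task, it determines measurably an input in $\mathbb U$ and a trajectory for every $d$. It is *causal* if, whenever $d'=d$ near the trajectory produced by $d$ on $[0,t]$, the drift $d'$ produces the same trajectory on $[0,t]$. Noise-free online learning is therefore allowed.

**Theorem 2.** There is $c>0$, depending only on $m,n,s,\sigma$, such that the following holds for $0<\rho\le c$. Suppose that a causal controller renders (15) PTSf with probability at least $3/4$, for every such $d$ and every task with $V(0,x^0)\ge\rho$.

1. If $\mathbb U$ is the unit ball, $f=0$ and $T_1=1$, then $N\ge c\rho^{-2-(D-1)/s}\log(1/\rho)$ for $m\ge2$, and $N\ge c\rho^{-2-(D-1)/s}$ for $m=1$.
2. If $\mathbb U=[-1,1]^m$ with $m\ge2$, and $(f,T_1)$ is $(3e_1,1)$ or $(-3e_1,0)$, then $N\ge c\rho^{-2-D/s}$.

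*Proof.* Constants now depend only on $m,n,s,\sigma$. Let $\ell$ be small, let $a=c_0\ell^s$ with a small constant $c_0$, and put $\Omega(t)=(1-t)^{n-1}/(n-1)!$. We use three facts.

- The contribution of $u+d$ to $x_1(1)$ is $\int_0^1\Omega(u+d)$.
- If two drifts differ by at most $a$, and at only $n'$ sample locations, the Kullback–Leibler divergence between the data laws is at most $a^2n'/(2\sigma^2)$.
- For $d=0$ and a fixed open-loop input, the map $x^0\mapsto x(t)$ preserves volume. If $x^0$ is uniform on a fixed cube, a ball of radius $2\ell$ about $x(t)$ thus contains at most $CN\ell^D$ sample locations on average.

We also use the inequalities of Pinsker and Fano [20, Ch. 2].

*Part 1: the ball.* For $m\ge2$, take $Q=\lceil\ell^{-1/(n+2)}\rceil$ equally spaced unit vectors $\theta_j$ on a great circle. For $m=1$, take $Q=2$ and $\theta_j=\pm1$.

Put $R=1/n!$, and let $q^0$ be the value of $x_1(1)$ for $u=d=0$. Draw $x^0$ uniformly from a fixed cube about the origin, small enough that $|q^0-x^0_1|<R$. Let $\xi^j$ be the trajectory for $u\equiv\theta_j$ and $d=0$, and put $\tau_j(x)=\theta_j^\top(x_n-x_n^0)$. Define
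$$
d^j(x)=a\,\theta_j\,\chi(\tau_j(x))\,\psi\Big(\frac{x-\xi^j(\tau_j(x))}{\ell}\Big),
$$
where $\chi:\mathbb R\to[0,1]$ is smooth, supported in $(1/2,1)$, and equal to one on $[5/8,7/8]$. For small $c_0$, the drift $d^j$ is admissible. Its support is covered by $C/\ell$ balls of radius $2\ell$ centered on $\xi^j$ at fixed times. It therefore contains at most $CN\ell^{D-1}$ sample locations on average.

Under $d^j$ and $u\equiv\theta_j$, the state stays within $Ca$ of $\xi^j(t)$. For small $c_0$, it follows that $d^j=a\theta_j$ along the trajectory during $[5/8,3/4]$. Hence $|x_1(1)-q^0|\ge R+2c_1a$ for a constant $c_1>0$. The safe set
$$\mathcal C=\{x:|x_1-q^0|\ge R+c_1a\}$$
does not depend on $j$, does not contain $x^0$, and has margin at least $c_1a$. Choose $\ell$ so that $c_1a=\rho$.

Consider a successful run under $d^j$, and let $v$ be the unit vector along $x_1(1)-q^0$. Since $\int_0^1\Omega=R$,
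$$\int_0^1\Omega|u-v|^2\le2\int_0^1\Omega(1-v^\top u)\le2Ra.$$
Put $\beta=\ell^{1/(n+1)}$. Splitting at $1-\beta$ and applying the Cauchy–Schwarz inequality gives $\int_0^1|u-v|\le C\beta$. Thus $x_n(t)-x^0_n=tv+O(\beta)$ on $[0,1]$.

The input alone displaces $x_1(1)$ by at most $R$, so the run visits a point where $d^j\ne0$. At that point, $x_n-x_n^0=t'\theta_j+O(\ell)$ with $t'>1/2$. Therefore $v=\theta_j+O(\beta)$, and
$$Y:=4\big(x_n(1/4)-x_n^0\big)=\theta_j+O(\beta).$$
The $\theta_j$ are separated by at least $4/Q$, and $Q\beta\to0$ as $\ell\to0$. For small $\ell$, the vector $Y$ thus identifies $j$.

Under $d=0$, every trajectory satisfies $\tau_j\le1/4$ up to time $1/4$, so it avoids the support of $d^j$. By causality, $Y$ is a function of the data, seed and task alone. The probability of success is therefore at most that of identifying a uniformly drawn $j$ from the data.

Take $d=0$ as the reference law and average over $x^0$. Fano's inequality for $m\ge2$, and Pinsker's inequality for $m=1$, give respectively
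$$
\frac34\le\frac{Ca^2N\ell^{D-1}+\log2}{\log Q},\qquad\frac34\le\frac12+C\sqrt{a^2N\ell^{D-1}}.
$$
Since $a\asymp\rho$ and $\ell\asymp\rho^{1/s}$, statement 1 follows.

*Part 2: the box.* We hide a trail of helpful bumps in parallel lanes, in the spirit of [21]. Let $Q$ be a constant number of lanes, chosen below. Fix a smooth $\vartheta$ supported in $(-1/2,1/2)$ with $\vartheta^{(n-1)}(0)=1$, and set
$$\lambda=10Q\ell\max(1,\|\vartheta^{(n)}\|_\infty),\qquad k_*=\lfloor1/(2\lambda)\rfloor.$$
Draw $x^0$ uniformly from $[0,1]^D$ if $f=3e_1$, and from $[-1,0]^D$ if $f=-3e_1$.

For $\mathbf j\in\{1,\dots,Q\}^{k_*}$, define an admissible input $u^{\mathbf j}$ by
$$
u_1=1,\qquad u_2(t)=\sum_{k=1}^{k_*}\frac{10j_k\ell}{\lambda}\,\vartheta^{(n)}(t/\lambda-k),
$$
with all other components zero. For $d=0$, the component $u_2$ adds $\sum_k10j_k\ell\lambda^{n-1}\vartheta(t/\lambda-k)$ to $x_{1,2}$. The state at time $k\lambda$ thus depends on $\mathbf j$ only through $j_k$. Call this state $z_{k,j_k}$, and let $\mathcal B_{k,j}$ be the closed ball of radius $\ell$ about $z_{k,j}$.

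At each stage $k$, the centers have the same coordinate $x_{n,1}$ and are spaced by $10\ell$ in $x_{n,2}$. Different stages are at least $2\lambda$ apart in $x_{n,1}$. Hence, for small $c_0$,
$$d^{\mathbf j}(x)=a\,e_1\sum_k\psi\big((x-z_{k,j_k})/\ell\big)$$
is admissible, and it remains so if a term is removed.

Under any of these drifts and any input, $x_{n,1}$ is monotone with speed at least one, while $|\dot x_{n,2}|\le1$. A trajectory therefore crosses the $x_{n,1}$-range of a stage once, in time at most $2\ell$, and meets at most one ball of that stage.

Let $\bar q$ be the value of $x_{1,1}(1)$ for $u_1\equiv1$ and $d=0$. Under $u^{\mathbf j}$, the drift $d^{\mathbf j}$ perturbs the trajectory by at most $Ca\le\ell/4$. The trajectory thus experiences the full force $a$ for a time at least $c\ell$ in every stage, before time $1/2$. This gives $x_{1,1}(1)\ge\bar q+2c_2a\ell k_*$, with $c_2>0$ independent of $Q$. Take
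$$\mathcal C=\{x:x_{1,1}\ge\bar q+c_2a\ell k_*\}.$$

For $f=3e_1$, the initial state is unsafe. For $f=-3e_1$, the coordinate $x_{1,1}$ decreases, so the initial state is safe and the minimum in (2) occurs at time 1. In both cases, the margin is at least $c_2a\ell k_*$. Fix $Q\ge8/c_2$, and choose $\ell\asymp\rho^{1/s}$ so that this margin is at least $\rho$.

Let $H$ be the number of balls $\mathcal B_{k,j_k}$ met by a closed-loop run. Since $x_{1,1}(1)\le\bar q+2a\ell H$, success requires $H\ge c_2k_*/2$.

Draw $\mathbf j$ uniformly, and condition on $x^0$ and on all indices except $j_k$. Let $\mathbb P_j$ be the law of the data and seed when $j_k=j$. Let $\mathbb P_0$ be their law when the $k$-th bump is removed. Let $\mathcal A_j$ be the set of data and seeds for which the run *without* this bump meets $\mathcal B_{k,j}$.

The sets $\mathcal A_j$ are disjoint. By causality, outside $\mathcal A_j$ the run *with* the bump in lane $j$ also misses $\mathcal B_{k,j}$. If this ball contains $n_{k,j}$ sample locations, Pinsker's inequality bounds the probability of meeting the $k$-th bump by
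$$
\frac1Q\sum_j\mathbb P_j(\mathcal A_j)\le\frac1Q\sum_j\Big(\mathbb P_0(\mathcal A_j)+\frac{a\sqrt{n_{k,j}}}{2\sigma}\Big)\le\frac1Q+\frac1Q\sum_j\frac{a\sqrt{n_{k,j}}}{2\sigma}.
$$
Average over $x^0$ and the other indices, sum over $k$, and apply Markov's inequality to $H$. This yields
$$
\frac34\le\frac2{c_2}\Big(\frac1Q+Ca\sqrt{N\ell^D}\Big)\le\frac14+Ca\sqrt{N\ell^D}.
$$
Hence $N\ge c\ell^{-2s-D}$, which proves statement 2. ∎

The plant with $f=3e_1$ and $T_1=1$ satisfies Assumption 3 when $s\ge3$ and $\mathbb U$ is the unit ball. The shape of the input set alone therefore changes the exponent. For example, take $m=n=2$ and $s=3$. With a ball, $O(\rho^{-3}\log(1/\rho))$ samples suffice, whereas with a box every causal controller needs at least $c\rho^{-10/3}$ in the worst case.

## V. CONCLUSIONS

For compact convex input sets and data covering the reachable states, a GP-based filter achieves prescribed-time safety with high probability whenever the true margin exceeds a threshold that vanishes as the data grow. It needs neither a QP feasibility hypothesis nor a known input gain. Under Assumption 3, the data requirement drops by one dimension, and for sample locations fixed before the task it is optimal up to a constant when there are at least two inputs. For one input, and for boxes with at least two inputs, the bounds differ by one logarithm. The optimal exponent for staying safe throughout an interval with a strongly convex input set is not determined here.
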